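# Principal Curves With Large Turn: Sharp Minimax Rates in Dimension Five and Higher

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider learning a principal curve of total turn at most $K$ from $n$ independent samples of an unknown distribution on the unit ball of $R^d$. For $d\ge5$, all sufficiently large $K$, and all $n$, we show that the minimax excess distortion is of order $K^{-2/(d-1)}\min\{1,(K^{1+1/(2d-2)}/n)^{1/2}\}$, with constants depending only on $d$. The effective number of parameters is thus superlinear in the turn. The lower bound holds for every $d\ge3$. When the turn is penalized instead of bounded, the corresponding rate is sharp for every $d\ge3$ and all sufficiently small penalties.**

***Index Terms*—Bounded turn, learning, minimax lower bounds, principal curves, sample complexity, total curvature.**

## I. Introduction

Principal curves, introduced by Hastie and Stuetzle [1], summarize a multivariate distribution by a one-dimensional set. Kégl *et al.* [2] defined them as minimizers of mean squared distance under a bound on length. Sandilya and Kulkarni [3] bounded the total turn instead. They proved existence under a condition on where the turn accumulates, and gave a learning rule whose excess distortion for bounded data is $O(n^{-1/3+\epsilon})$. The approximation term in their bound grows linearly with the turn $K$. Upper bounds for other regularizers appear in [4], and Biau and Fischer [5] proved oracle inequalities for selecting the length, turn, and number of segments. The minimizers themselves are studied in [6], [7]. We know of no minimax lower bound that describes the cost of increasing $K$. The closest one is the bound of order $k^{-2/d}\sqrt{k/n}$ for $k$-point quantizers due to Bartlett, Linder, and Lugosi [8].

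Here we ask how far the learning result of [3] can be improved, jointly in $n$ and $K$, for data in the unit ball. For $d\ge3$ and large $K$, we show that every rule has worst-case excess distortion at least a constant times

$$\Psi_n(h)=h^2\min\{1,\sqrt{N/n}\},\qquad N=h^{-(d-1/2)},\tag{1}$$

where $h=K^{-1/(d-1)}$. For $d\ge5$ we give a rule that attains this bound up to a constant. For $n\ge N$ the rate is $K^{(2d-9)/(4d-4)}n^{-1/2}$. In dimensions three and four, a small gap remains in the exponent of $K$. If the bound on turn is replaced by a small penalty $\lambda$ per unit of turn, then (1), with $h=\lambda^{1/(d+1)}$, is sharp for all $d\ge3$.

The number $N$ has a simple origin. A curve of turn $K$ can cross the ball about $K$ times at spacing $h$. Moving sideways by $h$ over a distance $\sqrt h$ changes its direction by only $\sqrt h$, so each crossing allows about $h^{-1/2}$ separate choices. This gives $N=K^{1+1/(2d-2)}$. The same scaling governs tours of bounded curvature through random points [9].

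As in [8], our lower bound turns many separate ties into testing problems. The difficulty is that, for large $n$, the tied curves must be *exact* minimizers among all curves of the given turn, including curves that pass through the data in a different order. Most of the paper is spent constructing a distribution with this property.

## II. Preliminaries and Notation

We first fix the problem and collect four elementary lemmas. A curve $f$ is a continuous map from a closed interval, possibly unbounded, into $R^d$. Let $D_f(x)$ be the distance from $x$ to its range $G_f$, and put

$$\Delta(x,f)=D_f(x)^2,\qquad \Delta_P(f)=\int\Delta(x,f)\,dP(x).$$

The closed ball of radius $R$ about the origin is $B_R$. The set of finite polygonal lines in $B_4$ is $\mathcal L$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$.

*Definition 1:* The turn of a polygonal line is the sum of the angles between the directions of successive segments. The turn $\kappa(f)$ of a curve is the supremum of the turns of its inscribed polygonal lines.

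The two definitions agree on polygonal lines, because deleting a vertex cannot increase the turn [10].

*Definition 2:* The minimax excess distortion is

$$\mathcal R_n(K)=\inf_{f_n}\sup_P\Big\{E\Delta_P(f_n)-\inf_{\kappa(f)\le K}\Delta_P(f)\Big\}.$$

Here $P$ ranges over distributions on $B_1$, and $f_n$ is a curve of turn at most $K$ chosen from $n$ independent samples of $P$. We define $\mathcal R_n^{\rm pen}(\lambda)$ in the same way, with $\Delta_P+\lambda\kappa$ in place of $\Delta_P$ and no bound on the turn.

*Lemma 1:* For every curve $f$ and $a>0$, there is $f'\in\mathcal L$ with $\kappa(f')\le\kappa(f)$ and $D_{f'}\le D_f+a$ on $B_1$.

*Proof:* If $D_f(0)\ge2$, take a segment through the origin. Otherwise $D_f<3$ on $B_1$, so only $G_f\cap B_4$ matters. Inscribe a polygonal line whose vertices form a finite $a$-net of this set. If the net is one point, use a short segment through it. □

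The class $\mathcal C_{K,\tau}$ of [3] also limits the turn accumulated outside $B_R$ to $\tau(R)$. If $\tau(4)\ge K$, it contains every member of $\mathcal L$ of turn at most $K$. By Lemma 1, our results on $\mathcal R_n(K)$ then hold unchanged for that class.

*Lemma 2:* There is $C_0=C_0(d)$ such that, for $0<a\le5$, some $f^{(a)}\in\mathcal L$ satisfies $D_{f^{(a)}}\le a/2$ on $B_1$ and $\kappa(f^{(a)})+4\pi\le C_0a^{1-d}$.

*Proof:* A family of $O(a^{1-d})$ parallel chords of $B_2$ comes within $a/2$ of every point of $B_1$. Joining them costs at most $2\pi$ per chord. □

*Lemma 3:* For $K\ge1$ and $0<a\le5$, the family $\{D_f:f\in\mathcal L,\ \kappa(f)\le K\}$ has an $a$-net in the supremum norm on $B_1$ whose log-cardinality is at most $C\min\{Ka^{-1/2},a^{-d}\}$.

*Proof:* Cut $f$ at vertices into at most $K+1$ arcs of turn at most $1$. Each has bounded length. Parametrize it at constant speed on $[0,1]$. The derivative of each coordinate has bounded size and variation, so the coordinate is a difference of two uniformly bounded, uniformly Lipschitz convex functions. Such functions have an $a$-net of log-cardinality $O(a^{-1/2})$ [11]. This proves the first bound. For the second, round $G_f$ to a subset of a grid of mesh $ca$. □

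The next lemma is a local form of Chakerian's argument [12] comparing length with turn.

*Lemma 4:* Let a polygonal line $f$ have endpoints $x,x'$ and unit directions $u,u'$ there. Its length inside $B_R$ is at most $R\kappa(f)+|\langle x,u\rangle|+|\langle x',u'\rangle|$, and also at most $R(\kappa(f)+2)$.

*Proof:* Parametrize by arc length, and let $\Pi$ be the nearest-point projection onto $B_R$. The function $\langle\Pi(f),\dot f\rangle$ is nondecreasing on each segment and increases at unit rate inside $B_R$. At a vertex of angle $\alpha$, it drops by at most $R\alpha$. □

## III. A Lower Bound for Curves of Bounded Turn

We place almost all the mass near a polygonal spiral that fills a solid ring. Light masses lie midway between neighboring strands, and either strand may move toward them at the same cost. We first show that all the resulting curves are locally optimal. We then show that every departure from the order of the spiral costs more than it gains. A testing argument completes the proof.

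Let $d\ge3$. We choose a large constant $M$, and then positive constants $\eta,\zeta,\epsilon$ in this order, each sufficiently small in terms of $d$ and its predecessors. The turn $K$ is large in terms of $d,M,\eta,\zeta$. Constants in $O(\cdot)$ depend only on $d$. Until Proposition 2, $c$ and $C$ may also depend on $M$, but not on $\eta,\zeta,\epsilon$. We work in a ball of radius $O(1)$ and rescale at the end.

**The spiral.** Write $x=(\rho\cos\phi,\rho\sin\phi,z)$ with $z\in R^{d-2}$. Call $\rho$ the *radius* and $(\rho,z)$ the *section* of $x$. The section is a 1-Lipschitz function of $x$. Put $T(\phi)=(-\sin\phi,\cos\phi,0)$.

Let $m$ be a large even integer, $s=1/m$, and $S=m^{d-1}$. Choose $\theta$ so that $\pi/(4\theta)$ is an integer and

$$Mr\le s\le2Mr,\qquad r=\theta^2.$$

Consider the grid $\{21-is:0\le i<m\}\times\{0,s,\dots,1-s\}^{d-2}$. List it as $y_0,\dots,y_{S-1}$, with successive points at distance $s$, by running back and forth along rows in the $\rho$ direction, starting at $\rho=21$. The number of rows is even, so the last point also has $\rho=21$. The points $y_{2l}$ and $y_{2l+1}$ differ only in radius.

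Let $Y(\phi)=y_l$ on $2\pi l+[0,3\pi/2]$, and interpolate linearly between these intervals. Distinct grid edges either share an endpoint or are at least $s$ apart. Checking the two cases gives

$$\|Y(\phi)-Y(\phi')\|\ge s/\sqrt2\quad\text{if }\phi-\phi'\in2\pi\mathbb Z\setminus\{0\}.\tag{2}$$

Join the points with angle $\phi$ and section $Y(\phi)$, as $\phi$ runs in steps of $\theta$ from $\pi/4$ to $2\pi(S-1)+5\pi/4$. Call the resulting segments the *edges* $E_1,\dots,E_J$, so that $J\theta=2\pi S-\pi$. The edge $E_i$ has length between $19\theta$ and $22\theta$. If $\phi_i$ is its middle angle, its direction $u_i$ is within $O(s)$ of $T(\phi_i)$, and its sections are within $O(r)$ of $Y(\phi_i)$.

Dent each edge by multiplying the first two coordinates of its midpoint by $1-\beta\theta^2$, where $\beta\in[\zeta,2\zeta]$. This gives a polygonal line $\Gamma$ with $2J$ *sides*, two for each edge. Its angles are alternately $4\beta\theta+O(s)$ and $(1+4\beta)\theta+O(s)$. Hence, uniformly in $\beta$,

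$$\kappa(\Gamma)=2\pi m^{d-1}(1+8\beta+o(1))\qquad(m\to\infty).$$

The turn is continuous in $\beta$, and its ranges for successive large even $m$ overlap. For every large $K$ we may therefore arrange that $\kappa(\Gamma)=K$. With $h=K^{-1/(d-1)}$, we then have $r\asymp h$ and $J\asymp N$.

**The masses.** Take revolutions $2l$ and $2l+1$ and one angular cell of width $\theta$ in $[\pi/2,\pi]$. The first sides of the two corresponding edges form a *gate*. They lie in one plane $z=\text{const}$ and are homothetic, so they are parallel, at distance $2H=s(1+O(\theta))$. There are $A\ge J/8$ gates, and $H$ is the same for all of them.

Let side $k$ have direction $v_k$ and center $\bar p_k$. The center is the midpoint, except on the outer side of a gate, where it is the orthogonal projection of the inner side's midpoint. For a *phase* $t\in[0,1]$, put

$$p_{2k-1}(t)=\bar p_k+(t-1)\theta v_k,\qquad p_{2k}(t)=\bar p_k+(t+1)\theta v_k.$$

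These points are more than $2\theta$ from the ends of the side.

For $x=(x_1,\dots,x_{4J})$, let $\kappa(x)$ be the turn of the polygonal line with these vertices. Then $\kappa(p(t))=K$, because a chord across a corner splits its angle into two parts. Here the two parts are comparable. Let

$$\Omega_t=\{x:\|x_j-p_j(t)\|\le2\zeta^2r\text{ for all }j\}.$$

On $\Omega_t$, the segments have length of order $\theta$, their directions differ from those of $p(t)$ by $O(\zeta^2\theta)$, and all angles lie in $[c\zeta\theta,2\theta]$. Thus $\kappa$ is smooth there. Each point enters at most three angles, so

$$\|\nabla_j\kappa\|\le C/\theta,\qquad\|\nabla^2\kappa\|_{\rm op}\le C/(\zeta\theta^3).\tag{3}$$

Set $\mu=\epsilon\theta^3$ and $w=\epsilon^2$. Define the *anchors*

$$q_j(t)=p_j(t)+\tfrac\mu2\nabla_j\kappa(p(t)),$$

so that $\|q_j-p_j\|\le C\epsilon r$. The *bait* $o_g(t)$ of gate $g$ is the average of the four points $p_j(t)$ on its two sides. Put

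$$\delta=\frac{wH}{2+w},\qquad\omega=2\delta^2+w(H-\delta)^2\le C\epsilon^2r^2,$$

$$L_t(f)=\sum_j\Delta(q_j,f)+w\sum_g\Delta(o_g,f),\qquad L_t^*=\sum_j\|q_j-p_j\|^2+A\omega.$$

We omit the argument $t$ when it is clear.

*Lemma 5:* Let $\mathcal A$ be a set of gates, and select one side $k(g)$ of each. Let $\Lambda_k(x)$ be the line through $x_{2k-1}$ and $x_{2k}$. For $x\in\Omega_t$,

$$\sum_j\|x_j-q_j\|^2+w\sum_{g\in\mathcal A}\operatorname{dist}(o_g,\Lambda_{k(g)}(x))^2+\mu(\kappa(x)-K)\ge L_t^*-(A-|\mathcal A|)\omega.$$

Equality holds at the configuration $x^*$ obtained from $p$ by translating the two points on each selected side by $\delta$, perpendicularly toward the other side of the gate. Moreover, $\kappa(x^*)=K$.

*Proof:* The first sum has Hessian $2I$. The squared distances have bounded second derivatives, as one sees by rescaling by $\theta$. By (3), the last term has Hessian of norm at most $C\epsilon/\zeta$. The left side is therefore convex on $\Omega_t$.

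Write $\kappa=\sum_k\psi_k$, where $\psi_k$ is the sum of the angles at $x_{2k}$ and $x_{2k+1}$. A gate side and its two neighbors lie in a plane. For configurations in that plane, the two terms involving this side have the form

$$\psi_k=\angle(x_{2k}-x_{2k-1},\,x_{2k+2}-x_{2k+1}).$$

Their derivatives normal to the plane vanish by reflection symmetry. Translating a pair within the plane thus changes neither these terms nor their gradients. Hence $\kappa(x^*)=K$ and $\nabla\kappa(x^*)=\nabla\kappa(p)$. It also follows that the two offsets $q_j-p_j$ on a gate side sum to zero.

At $x^*$, the gradient of the left side vanishes at each unmoved point. At a moved point it is $2\delta-w(H-\delta)=0$ times the unit vector of the translation. So $x^*$ is a minimizer. Each translation adds $2\delta^2$ to the first sum, which gives the stated value. □

To compare an arbitrary polygonal line $f$ with the spiral, we record where it runs along an edge. Let $Z_i$ be the open cylinder of radius $s/10$ whose axis is $E_i$ shortened by $\theta$ at each end. By (2), these cylinders are disjoint.

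*Definition 3:* A *visit* to $Z_i$ is a component of $f^{-1}(Z_i)$. In each visit we select, if possible, one nonvertex parameter at which $f$ is within $r$ of $E_i$ and has direction within angle $\eta\theta$ of $\pm u_i$. This is a *contact* on $E_i$. The contacts cut $f$ into *links*, which join successive contacts, and two *end arcs*. If there are no contacts, all of $f$ is one end arc. An arc is *regular* if its turn is at most $3\theta/2$. The irregular links and all end arcs are called *stray*.

*Lemma 6:* There is $c_0=c_0(d)>0$ such that a link of turn $\alpha\le c_0$ has length $O(\alpha+\theta)$, and its section varies by $O((\alpha+\theta)^2)$. A regular link joins contacts on consecutive edges and stays within $O(r)$ of their union. It meets the cylinders only in the visits containing its two ends.

*Proof:* At a contact, the inner product of position and direction is $O(\theta)$. A link of small turn is at most twice as long as its chord, so it lies in a ball of radius $O(1)$. Lemma 4 gives the length bound. Its direction is then everywhere within $O(\alpha+\theta)$ of $\pm T(\phi)$, which gives the bound on the section.

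Suppose the link is regular. The middle angles of its two edges differ modulo $2\pi$ by $O(\theta)$. Comparing directions improves this to $(3/2+2\eta)\theta+O(s)<2\theta$. Their sections differ by $O(r)$, so for large $M$, (2) shows that the edges are equal or consecutive.

The link is monotone in the direction of either edge and stays within $O(r)<s/10$ of its line. If the edges were equal, both contacts would lie in one visit, which is impossible. The same monotonicity, together with (2), gives the remaining claims. □

By this monotonicity, two regular links meeting at a contact on $E_i$ lead to $E_{i-1}$ and $E_{i+1}$.

Let $\nu_i$ be the number of contacts on $E_i$, and let $U$ be the total turn of the irregular arcs. We measure the departure of $f$ from the spiral by

$$V=U+\theta(b_0+b_1),\qquad b_0=\#\{i:\nu_i=0\},\quad b_1=\sum_i(\nu_i-1)_+.$$

Either $V=0$ or $V\ge\theta$.

Call $E_i$ *simple* if it has exactly one contact, both arcs at that contact are regular, and regular links join it to each neighboring edge. If $V=0$, the contacts occur in the order of the spiral or its reverse, and all edges are simple. In general, an edge that is not simple has $\nu_i\ne1$ or carries an endpoint of a stray arc. Hence at most $4V/\theta$ edges are not simple.

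The next lemma limits the stray arcs near the data. Let $\Xi=\{\rho\le21+s,\ \|z\|\le d\}$. This set contains the cylinders and all points within $s$ of a bait.

*Lemma 7:* If $V>0$, the parts of the stray arcs in $\Xi$ are covered by at most $CV/(\eta\theta)$ subarcs, each of length at most $\theta$ and turn at most $\eta\theta/4$. If $V=0$, every visit contains a contact, and no stray arc comes within $s$ of a bait.

*Proof:* Fix a ball $B$ of radius $O(1)$ containing the unit neighborhood of $\Xi$. By Lemma 4, the irregular links have total length $O(V)$ in $B$. If $V\ge c_0$, so do the end arcs. Suppose now that $V<c_0$. Contacts then exist. Let $i'$ and $i''$ be the edge indices of the first and last ones.

Form a multigraph on $\{1,\dots,J\}$ with two kinds of connections. Connect the indices at the ends of each irregular link. Also connect $i$ to $i+1$ whenever the number of regular links between $E_i$ and $E_{i+1}$ is even. Modulo two, this graph is the sum of the walk traced by the contacts and the path $1,\dots,J$. Each component therefore contains an even number of terms of the list $1,J,i',i''$.

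A connection of the second kind requires that $E_i$ not be simple, so there are $O(V/\theta)$ of them. Each changes position by $O(\theta)$ and radius by $O(r)$. Lemma 6 handles connections of the first kind. Within a component, positions thus vary by $O(V+\theta)$ and radii by $O((V+\theta)^2)$.

The edges $E_1$ and $E_J$ are more than a unit apart. Taking $c_0$ small enough puts them in different components, each containing one of $i',i''$. Both end arcs therefore start at radius at least $21-O((V+\theta)^2)$. Their directions stay within $O(V+\theta)$ of the initial tangent $\pm T(\phi)$. At arc length $l$ from the contact, it follows that

$$\rho^2\ge21^2-O((V+\theta)^2)-O(l(V+\theta))+l^2/4.$$

So an end arc meets $\Xi$ only in an initial stretch of length $O(V+\sqrt s)$.

Let $V>0$, so that $\sqrt s\le CV$. There are $O(V/\theta)$ stray arcs, of total turn $O(V)$. Cut each one whenever the current piece reaches length $\theta$, or reaches a vertex that would take its turn above $\eta\theta/4$. There are $O(V/(\eta\theta))$ cuts of the second kind. By the length bounds above, at most $CV/\theta$ pieces of full length meet $\Xi$. This proves the first claim.

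Let $V=0$. The only stray arcs are the end arcs, which leave $Z_1$ and $Z_J$ heading away from the rest of the spiral. While in $\Xi$, each stays near angle $\pi/4$ or $5\pi/4$, far from the baits. It also stays within $O(\theta\sqrt s)=O(\sqrt M\,r)$ of the line containing its edge. On that line $z$ is constant and $\rho\ge21-O(r)$. Its sections are therefore at least $s-O(\sqrt M\,r)$ from every other grid point, and it makes no further visit. Lemma 6 now shows that every visit contains a contact. □

At phase $t$, call an anchor *far* if $D_f(q_j)>\zeta^2r$. Call it *stolen* if a visit without a contact comes within $\zeta^2r$ of it. Call a bait *stolen* if a stray arc comes within $s$ of it. Let $F_0(t),F_1(t),F_2(t)$ count far anchors, stolen anchors, and stolen baits, respectively.

*Lemma 8:* We have

$$\int_0^1F_1\,dt\le\frac{C\zeta V}{\eta^2\theta},\qquad\int_0^1F_2\,dt\le\frac{CV}{\eta\theta}.$$

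*Proof:* By Lemma 7 we may assume $V>0$. Visits without contacts lie on stray arcs, by Lemma 6. It suffices to show that one subarc from Lemma 7 contributes $O(\zeta/\eta)$ to the first integral and $O(1)$ to the second.

Let $u$ be one of its directions, and suppose it steals an anchor of $E_i$. This happens within $O(\zeta r)$ of $E_i$, on a visit without a contact. The angle $\alpha_i$ between $u$ and the line of $E_i$ is therefore at least $3\eta\theta/4$. All directions of the subarc are within $\alpha_i/3$ of $u$. Some coordinate orthogonal to $E_i$ thus increases at rate at least $\sin\alpha_i-\alpha_i/3\ge\alpha_i/4$.

The points of the subarc within $O(\zeta r)$ of $E_i$ consequently form a set of diameter $O(\zeta r/\alpha_i)$. Since $p_j(t)$ moves at speed $\theta$ and $\|q_j-p_j\|\le\zeta r$, the affected phases have measure $O(\zeta\theta/\alpha_i)$.

Let $\alpha$ be the least of these angles. The subarc meets $O(1)$ angular cells, and its section traces a path of length $O(\theta(\alpha+\theta))$. By (2), it steals from $O(1+\alpha/\theta)$ edges. Its total contribution is $O(\zeta\theta/\alpha+\zeta)=O(\zeta/\eta)$.

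For the baits, cover the subarc by $O(\theta/s)$ balls of radius $s$. Each doubled ball is entered by $O(1)$ baits, each for a set of phases of measure $O(s/\theta)$. □

We can now pass from local to global optimality.

*Proposition 1:* With the parameters chosen as above, every curve $f$ of finite turn satisfies

$$\int_0^1(L_t(f)-L_t^*)\,dt+\mu(\kappa(f)-K)\ge\frac12\int_0^1\sum_j\big(\Delta(q_j(t),f)-r^2\big)_+dt.\tag{4}$$

*Proof:* By a rescaled Lemma 1, we may assume that $f$ is polygonal. Fix a phase $t$.

*Step 1: A configuration in $\Omega_t$.* Call an edge *clean* if it is simple and none of its four anchors is far or stolen. Let $b$ be the number of other edges. The ball of radius $\zeta^2r$ about an anchor lies in the cylinder of its edge. Thus every anchor of an edge without contacts is far or stolen, and

$$b\le4V/\theta+F_0+F_1,\qquad b_0\le F_0+F_1.\tag{5}$$

On clean edges let $x_j$ be a point of $f$ nearest to $q_j$. On the other edges put $x_j=p_j$. Then $x\in\Omega_t$.

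The four points of a clean edge lie on the visit containing its contact. That visit lies within two regular arcs, so it is monotone along the edge. Call a maximal run of consecutive clean edges a *block*. The points $x_j$ of a block occur along $f$ in their natural order or its reverse.

*Step 2: The baits.* Call a gate *active* if its bait is not stolen and its two edges and their neighbors are clean. At most $Cb+F_2$ gates are inactive.

For an active gate $g$, let $\tilde x_g$ be a point of $f$ nearest to $o_g$. The visit to either edge of the gate passes within $H+O(r)<s$ of $o_g$. Hence $\tilde x_g$ lies on a regular link, within $O(r)$ of an edge. The section of $o_g$ is within $O(r)$ of the midpoint of two adjacent grid points, and all other grid points are at least $s$ from that midpoint. So this edge is one of the two edges of the gate.

Let $k=k(g)$ be the gate's side on that edge. By Lemma 6, $\tilde x_g$ lies on the visit containing the edge's contact, and by monotonicity it lies between $x_{2k-1}$ and $x_{2k}$. With $e_g=\operatorname{dist}(\tilde x_g,\Lambda_k(x))$, the triangle inequality gives

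$$\Delta(o_g,f)\ge\operatorname{dist}(o_g,\Lambda_k(x))^2-2se_g.\tag{6}$$

We claim that inserting $\tilde x_g$ between $x_{2k-1}$ and $x_{2k}$ increases the turn by at least $ce_g/\theta$. This is the purpose of the dents.

Let $u',u,u''$ be the directions of three successive segments of $x$, the middle one being $[x_{2k-1},x_{2k}]$. The line $\Gamma$ turns in opposite senses at the two ends of side $k$. For $x=p$, the directions $u'$ and $u''$ therefore lie on the same side of $u$ on a great circle, at distance at least $c\zeta\theta$. On $\Omega_t$, directions move by only $O(\zeta^2\theta)$. So the spherical arcs from $u$ to $u'$ and to $u''$ meet at an angle of at most $\pi/3$.

The insertion replaces $u$ by two directions $u_-,u_+$. They lie on opposite sides of $u$ on a great circle, at distances $\alpha_\pm$ with $ce_g/\theta\le\alpha_\pm=O(\theta)$. The turn increases by

$$[\angle(u',u_-)+\alpha_--\angle(u',u)]+[\angle(u'',u_+)+\alpha_+-\angle(u'',u)].$$

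Both brackets are nonnegative. At $u$, either the arcs to $u'$ and $u_-$, or those to $u''$ and $u_+$, meet at an angle of at least $\pi/3$. Spherical distance from a point is convex along great circles in the hemisphere about that point. The corresponding bracket is thus at least $\alpha_\pm(1-\cos(\pi/3))$, which proves the claim. Different insertions affect different angles, so the increases add.

*Step 3: The turn.* Let $\Sigma$ be the sum, over blocks, of the turn of the polygonal line through the block's points $x_j$. Let $J_0$ be the number of links inside blocks, so that $J-1-J_0\le2b$.

Inscribe a polygonal line in $f$ by keeping the irregular arcs, a short segment around each contact of an edge that is not clean, and the points $x_j,\tilde x_g$ of the blocks. Across each regular link not inside a block, its direction passes from within $\eta\theta$ of some $\pm u_i$ to within $\eta\theta$ of $\pm u_{i\pm1}$. This costs at least $(1-3\eta)\theta$. For an irregular link, two thirds of its turn already exceeds $\theta$. There are $J-b_0+b_1$ contacts, so

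$$\kappa(f)\ge\Sigma+\frac c\theta\sum_ge_g+\frac U3+(1-3\eta)\theta(J-b_0+b_1-1-J_0),$$

where the sum is over active gates. This also holds when there are no contacts.

In $x$, the turn among the four points of one edge is $O(\zeta\theta)$, and each junction between edges contributes $\theta+O(\zeta\theta)$. Hence

$$\kappa(x)\le\Sigma+\theta(J-1-J_0)+\eta\theta b.$$

Subtracting, and then using (5) with $\eta$ small, we obtain

$$\begin{aligned}\kappa(f)-\kappa(x)-\frac c\theta\sum_ge_g&\ge\frac V3-2\theta b_0-7\eta\theta b\\&\ge\frac V4-C\theta(F_0+F_1).\end{aligned}\tag{7}$$

*Step 4: The distortion.* On clean edges $\Delta(q_j,f)=\|x_j-q_j\|^2$. On the others $\|x_j-q_j\|^2\le C\epsilon^2r^2$. Therefore

$$\sum_j\Delta(q_j,f)\ge\sum_j\|x_j-q_j\|^2-C\epsilon^2r^2b+\sum_{j\text{ far}}\Delta(q_j,f).$$

Add $w$ times (6) for each active gate and $\mu$ times (7), and apply Lemma 5 to the active gates. The terms in $e_g$ can be dropped, because $2ws\le c\mu/\theta$ for small $\epsilon$. Using (5) and $\mu\theta=\epsilon r^2$, we get

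$$\begin{aligned}L_t(f)-L_t^*+\mu(\kappa(f)-K)\ge{}&\frac{\mu V}4+\sum_{j\text{ far}}\Delta(q_j,f)\\&-C\epsilon r^2(F_0+F_1)-C\epsilon^2r^2(V/\theta+F_2).\end{aligned}$$

A far anchor has distortion above $\zeta^4r^2$, so half of the sum absorbs the term in $F_0$. By Lemma 8, the other negative terms integrate to at most $C\mu V(\zeta/\eta^2+\epsilon/\eta)$ in absolute value. Our choice of parameters makes this at most $\mu V/4$. Every anchor with distortion above $r^2$ is far, so (4) follows. □

*Proposition 2:* Let $d\ge3$. There are positive constants $c,K_0,\lambda_0$, depending only on $d$, such that for all $n\ge1$, $K\ge K_0$, and $0<\lambda\le\lambda_0$,

$$\mathcal R_n(K)\ge c\,\Psi_n(K^{-1/(d-1)}),\qquad\mathcal R_n^{\rm pen}(\lambda)\ge c\,\Psi_n(\lambda^{1/(d+1)}).$$

*Proof:* We use Assouad's method [13]. Label the sides of each gate $+$ and $-$. Let $W=4J+wA$, $0<\xi\le1/2$, and $\sigma\in\{\pm1\}^A$.

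To sample from $P_\sigma$, draw a uniform phase, and then choose an anchor or bait with probability equal to its weight divided by $W$. In gate $g$, the two anchors on side $\sigma_g$ have weight $1+\xi$, and the other two have weight $1-\xi$. All other anchors have weight $1$, and baits have weight $w$.

Take the portion $\bar p_k+[-\theta,2\theta]v_k$ of every side. In each gate, translate the portion on the lighter side by $\delta$ toward the other side. Joining the portions in order gives a curve $f_\sigma$. The computation in Lemma 5 gives $\kappa(f_\sigma)=K$ and

$$W\Delta_{P_\sigma}(f_\sigma)\le\int_0^1L_t^*\,dt+\xi\sum_g(\sigma_gG_g^0-2\delta^2),$$

where the numbers $G_g^0$ do not depend on $\sigma$. In particular, (4) shows that all $2^A$ of these curves are exactly optimal when $\xi=0$.

Let $G_g(f)$ be the sum of $\int_0^1\min\{\Delta(q_j,f),r^2\}\,dt$ over the anchors on side $+$ of gate $g$, minus the same sum for side $-$. Then $|G_g|\le2r^2$. Since $\xi\le1/2$, the right side of (4) pays for the truncation, and

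$$W\Delta_{P_\sigma}(f)+\mu(\kappa(f)-K)\ge\int_0^1L_t^*\,dt+\xi\sum_g\sigma_gG_g(f).$$

If $\sigma$ and $\sigma'$ differ in one coordinate, then $\int(\sqrt{dP_\sigma}-\sqrt{dP_{\sigma'}})^2\le8\xi^2/W$. The total variation distance between their $n$-fold products is thus at most $3\xi\sqrt{n/W}$. For uniform $\sigma$ and any rule $f_n$, this gives

$$|E\,\sigma_gG_g(f_n)|\le6r^2\xi\sqrt{n/W}.$$

Choose $\xi=\frac{\delta^2}{6r^2}\min\{1,\sqrt{W/n}\}$. Averaging over $\sigma$ and the sample, we obtain

$$E\Big[\Delta_{P_\sigma}(f_n)-\Delta_{P_\sigma}(f_\sigma)+\frac\mu W(\kappa(f_n)-K)\Big]\ge\frac{\xi A\delta^2}W.\tag{8}$$

Fix an admissible value $\epsilon=\epsilon_0$, so that all the constants depend only on $d$. Then $\delta\asymp r\asymp h$ and $A\asymp W\asymp N$, so the right side is at least $c\Psi_n(h)$. Shrink the construction into $B_1$ by a factor $R_0=R_0(d)$. This preserves turn and divides distortion by $R_0^2$. Since $\kappa(f_n)\le K$, the first claim follows.

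Inequality (8) also proves the second claim when $\lambda=\mu/(WR_0^2)$, a quantity of order $\epsilon K^{-(d+1)/(d-1)}$. Given a small $\lambda$, take $K=c'\lambda^{-(d-1)/(d+1)}$, with $c'=c'(d)$ so small that this quantity is at least $\lambda$ at $\epsilon_0$. By continuity it equals $\lambda$ for some $\epsilon\in[c,\epsilon_0]$. All the estimates are uniform on that interval. □

## IV. A Matching Learning Result

We treat both problems together. In the *constrained* problem, curves of turn at most $K$ are admissible, and we set

$$\Phi_P=\Delta_P,\qquad h=K^{-1/(d-1)},\qquad p=d-3.$$

In the *penalized* problem, all curves are admissible, and we set

$$\Phi_P=\Delta_P+\lambda\kappa,\qquad h=\lambda^{1/(d+1)},\qquad p=d-1.$$

Fix $C_1\ge5$ with $C_0C_1^{1-d}\le1/8$, and assume $C_1h\le5$.

If $n\le N$, we ignore the data and take $f_n=f^{(C_1h)}$ from Lemma 2. For $n>N$, we minimize the empirical objective among curves that leave no large part of the ball uncovered. Put

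$$\xi=\sqrt{N/n},\qquad a_0=\min\{5,C_1h\xi^{-1/2}\}.$$

Let $\mathcal F$ consist of the admissible $f\in\mathcal L$ with $D_f\le a_0$ on $B_1$. Let $P_n$ be the empirical distribution. Choose $f_n\in\mathcal F$ minimizing $\Phi_{P_n}$ to within $\gamma=h^{d+1}/n$. The choice can be made measurably, since the pairs $(D_f,\kappa(f))$ form a separable set.

*Proposition 3:* For all $n\ge1$, all sufficiently large $K$, and all sufficiently small $\lambda$, with thresholds depending only on $d$,

$$\mathcal R_n(K)\le C\,\Psi_n(K^{-1/(d-1)})\qquad(d\ge5),$$

$$\mathcal R_n^{\rm pen}(\lambda)\le C\,\Psi_n(\lambda^{1/(d+1)})\qquad(d\ge3).$$

Furthermore, $\mathcal R_n(K)\le C(K^{-3/10}n^{-1/2}+K/n)$ for $d=3$, and $\mathcal R_n(K)\le C(K^{-1/14}n^{-1/2}+K/n)$ for $d=4$.

The proof rests on the fact that a nearly optimal curve leaves little mass at distances much larger than $h$. The next lemma shows this by exchanging a lightly used arc for a covering curve. We write $Q[\chi;B]$ for $\int_B\chi\,dQ$, and $Q\chi$ for the full integral.

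*Lemma 9:* Let $Q$ be a distribution on $B_1$, let $f\in\mathcal L$ be admissible, and let $C_1h\le a\le5$. There is an admissible $f'\in\mathcal L$ with $D_{f'}\le a/2$ on $B_1$ and

$$\Phi_Q(f')\le\Phi_Q(f)-\tfrac34Q[D_f^2;D_f>a]+Ch^2(h/a)^p.$$

*Proof:* Put $\kappa_a=C_0a^{1-d}$. Appending $f^{(a)}$ to $f$ adds at most $\kappa_a$ to the turn. It increases no distance, and it removes at least three quarters of the distortion where $D_f>a$. This settles the penalized problem, since $\lambda\kappa_a=C_0h^2(h/a)^{d-1}$. It also settles the constrained problem when $\kappa(f)\le K-\kappa_a$.

In the remaining case, note that $4\pi\le\kappa_a\le K/8$. Cut $f$ at vertices into arcs with turn in $[\kappa_a,\kappa_a+\pi]$ and a remainder of turn below $\kappa_a$. Each cut omits an angle of at most $\pi$, so there are at least $K/(2\kappa_a)$ full arcs.

Assign each point of $B_1$ to an arc containing one of its nearest points. Some full arc receives mass at most $2\kappa_a/K$. Replace that arc by $f^{(a)}$, joined by segments to its two endpoints. By Lemma 2, the turn does not increase. Distortion can increase only at points assigned to the removed arc, and by at most $a^2/4$ at each. The total increase is at most $Ca^2(h/a)^{d-1}=Ch^2(h/a)^{d-3}$. The gain where $D_f>a$ is as before. □

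*Proof (of Proposition 3):* Suppose first that $p\ge2$. For $n\le N$, the curve $f_n$ is admissible and $\Phi_P(f_n)\le Ch^2$, as required. Let $n>N$.

Restricting to $\mathcal F$ raises the infimum of $\Phi_P$ by at most $Ch^2\xi$. This follows from Lemma 1 if $a_0=5$, and otherwise from Lemmas 1 and 9 with $a=a_0$. Writing $D=D_{f_n}$, the expected excess is therefore at most

$$Ch^2\xi+\gamma+E(P-P_n)D^2.\tag{9}$$

Apply Lemma 9 to $P_n$ and $f_n$. For $C_1h\le a\le a_0$, the new curve belongs to $\mathcal F$, so it improves on $f_n$ by at most $\gamma$. Hence

$$P_n[D^2;D>a]\le Ch^2\min\{1,h/a\}^p.\tag{10}$$

The case $a=C_1h$ implies $P_nD^2\le Ch^2$, so (10) also holds for smaller $a$. In addition, $\kappa(f_n)\le Ch^{1-d}$. In the penalized problem this follows by comparison with $f^{(C_1h)}$.

We now use chaining. Put $a_j=2^{-j}a_0$. For $j\ge1$, choose $\tilde D_j$ within $a_j$ of $D$ from the net of Lemma 3. Set $\varphi_j=(\tilde D_j-2a_j)_+$ and $\varphi_0=0$. For every $j\ge0$,

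$$(D-3a_j)_+\le\varphi_j\le(D-a_j)_+.$$

Thus $D^2=\sum_{j\ge1}\chi_j$ uniformly, where $\chi_j=\varphi_j^2-\varphi_{j-1}^2$ satisfies

$$|\chi_j|\le12a_jD\,1_{\{D>a_j\}}\le12a_ja_0.$$

The function $\chi_j$ belongs to a deterministic family of log-cardinality at most

$$H_j=C\min\{h^{1-d}a_j^{-1/2},a_j^{-d}\}.$$

We take $C$ large enough that $H_j\ge j$.

The empirical Bernstein inequality [14, Theorem 1] implies that, for a fixed function with $|\chi|\le B$, with probability at least $1-3e^{-u}$,

$$|(P-P_n)\chi|\le\sqrt{2uP_n\chi^2/n}+6Bu/n.$$

Apply it to all possible functions $\chi_j$, with $u=H_j+j+v$ for $v>0$. The total failure probability is at most $2e^{-v}$. Using (10), summing over $j$, and integrating over $v$, we obtain

$$E(P-P_n)D^2\le C\sum_{j\ge1}a_jh\min\{1,h/a_j\}^{p/2}\sqrt{\frac{H_j}n}+C\sum_{j\ge1}\frac{a_ja_0H_j}n.\tag{11}$$

Since $p\ge2$, the first sum is at most

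$$Ch\sqrt{h^{1-d}/n}\,\sum_ja_j^{3/4}\min\{1,h/a_j\}\le Ch^2\xi.$$

The second is at most

$$Ca_0^{3/2}h^{1-d}/n=Ch^2(a_0/h)^{3/2}\xi^2\le Ch^2\xi.$$

Also $\gamma\le h^2\xi$. Substituting in (9) proves the first two claims.

For the constrained problem with $d=3$ or $4$, use the empirical minimizer with $a_0=5$ for every $n$. The first term of (9) disappears, and (10) and (11) remain valid. The second sum in (11) is $O(K/n)$. The terms of the first sum decrease geometrically on both sides of the scale $a_j\asymp K^{-2/(2d-1)}$, where the two entropy bounds meet. At that scale they are of order $K^{-3/10}n^{-1/2}$ for $d=3$ and $K^{-1/14}n^{-1/2}$ for $d=4$. □

## V. Conclusion

For distributions on the unit ball, Propositions 2 and 3 determine the minimax excess up to constants in two settings: a large bound on the turn when $d\ge5$, and a small penalty on the turn when $d\ge3$. In the first setting, a curve chosen without data already has distortion $O(K^{-2/(d-1)})$. Reducing the excess to $\varepsilon K^{-2/(d-1)}$, for small $\varepsilon$, takes on the order of $K^{1+1/(2d-2)}/\varepsilon^2$ samples, and that many suffice.

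The constrained problem remains open in low dimensions. As $n\to\infty$, our bounds place $\sqrt n\,\mathcal R_n(K)$ between constant multiples of $K^{-3/8}$ and $K^{-3/10}$ for $d=3$, and of $K^{-1/12}$ and $K^{-1/14}$ for $d=4$. A cheaper way to release turn than the exchange in Lemma 9 would narrow these gaps. Our construction does not cover the plane, where the inner end of a spiral can be extended across all the other strands without turning. It would also be of interest to know whether the same lower bound holds for distributions with bounded densities, and whether a computationally efficient rule attains (1).

## References

[1] T. Hastie and W. Stuetzle, "Principal curves," *J. Amer. Statist. Assoc.*, vol. 84, pp. 502–516, 1989.

[2] B. Kégl, A. Krzyżak, T. Linder, and K. Zeger, "Learning and design of principal curves," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 22, pp. 281–297, 2000.

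[3] S. Sandilya and S. R. Kulkarni, "Principal curves with bounded turn," *IEEE Trans. Inform. Theory*, vol. 48, pp. 2789–2793, 2002.

[4] A. J. Smola, S. Mika, B. Schölkopf, and R. C. Williamson, "Regularized principal manifolds," *J. Mach. Learn. Res.*, vol. 1, pp. 179–209, 2001.

[5] G. Biau and A. Fischer, "Parameter selection for principal curves," *IEEE Trans. Inform. Theory*, vol. 58, pp. 1924–1939, 2012.

[6] S. Delattre and A. Fischer, "On principal curves with a length constraint," arXiv:1707.01326.

[7] X. Y. Lu and D. Slepčev, "Average-distance problem with curvature penalization for data parameterization: Regularity of minimizers," *ESAIM Control Optim. Calc. Var.*, vol. 27, art. 8, 2021.

[8] P. L. Bartlett, T. Linder, and G. Lugosi, "The minimax distortion redundancy in empirical quantizer design," *IEEE Trans. Inform. Theory*, vol. 44, pp. 1802–1813, 1998.

[9] K. Savla, F. Bullo, and E. Frazzoli, "Traveling salesperson problems for a double integrator," arXiv:cs/0609097.

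[10] A. D. Alexandrov and Yu. G. Reshetnyak, *General Theory of Irregular Curves*. Dordrecht, The Netherlands: Kluwer, 1989.

[11] E. M. Bronshtein, "ε-entropy of convex sets and functions," *Siberian Math. J.*, vol. 17, pp. 393–398, 1976.

[12] G. D. Chakerian, "On some geometric inequalities," *Proc. Amer. Math. Soc.*, vol. 15, pp. 886–888, 1964.

[13] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. New York: Springer, 2009.

[14] J.-Y. Audibert, R. Munos, and C. Szepesvári, "Exploration–exploitation tradeoff using variance estimates in multi-armed bandits," *Theoret. Comput. Sci.*, vol. 410, pp. 1876–1902, 2009.
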